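\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\begin{document}

\title{The Small-Noise Limit and the Breakdown Point of Risk-Sensitive Control:\\ Linear Fully Coupled Forward-Backward Systems with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study risk-sensitive control of a well-posed linear fully coupled forward-backward stochastic differential equation with constant coefficients, additive noise and nonnegative convex costs. The martingale integrands enter neither the drift nor the cost. We treat Lipschitz costs with compact controls and Brownian and sub-Gaussian jump noise, and smooth coercive costs of quadratic growth with Brownian noise. One dual formula locates the breakdown point of the risk index, at every noise level, and gives the small-noise limit of the value below that point. In this formula Whittle's risk premium is charged only while the adjoint process of the backward equation is exactly zero. It follows that, in contrast with Jacobson's theorem for forward systems, affine controls can have infinite cost when the optimal cost is finite. In a scalar cash-flow model the long-horizon breakdown point is $27\sqrt3/32$, against at most $(9+6\sqrt3)/16$ for affine controls. With $2j$ backward components, the ratio of the two breakdown points can be at least $c\,2^{j/2}j^{-3/2}$.
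\end{abstract}

\section{Introduction}

The linear theory of risk-sensitive control goes back to Jacobson \cite{J}, who minimized the expected exponential of a quadratic cost under Gaussian noise. His optimal control is affine and comes from a deterministic game. The optimal cost stays finite until the risk index $\theta$ reaches a breakdown point, which Glover and Doyle \cite{GD} related to $H^\infty$ control. For nonlinear systems the game reappears as a limit, when noise of variance $\varepsilon$ is combined with the index $\theta/\varepsilon$; see Whittle \cite{W}, James \cite{Ja}, and Fleming and McEneaney \cite{FM}. Recent small-noise results for path-dependent forward equations are in \cite{CF,CN}.

A second line of work, including \cite{LZ,DTT}, proves maximum principles at a fixed noise level. Khallout and Chala \cite{KC} carried this approach to fully coupled forward-backward stochastic differential equations (FBSDEs) with jumps, and looked for an affine feedback in a cash-flow example. Lin and Shi \cite{LS} allowed nonconvex control domains. They also treated an exponential-quadratic problem, whose cost may contain the martingale integrand, through Riccati equations that they solved locally. For quadratic generators see \cite{HLW}, and for large deviations of uncontrolled FBSDEs see \cite{CGZ}. As far as we know, the questions that Jacobson and Whittle answered for forward systems have remained open for FBSDEs. For which $\theta$ is the cost finite? What is the limiting problem? Can affine controls reach the breakdown point?

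The insurance setting of \cite{KC} shows why these questions matter. Let $x$ be a net cash inflow, $v$ an extra contribution and $\zeta$ a final payment. The reserve
\[
y_t=\E\Big[\zeta-\int_t^T(x_u+v_u)\,du\,\Big|\,\cF_t\Big]
\]
solves a backward equation. Suppose that the insurer pools $1/\varepsilon$ independent contracts and applies the index $\theta$ to the total cost. Then the noise per contract has variance of order $\varepsilon$, and the cost per contract is weighted by $\theta/\varepsilon$. This is Whittle's scaling.

We consider the state $X=(x,y)\in\R^n\times\R^m$ governed by
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX_t&=(AX_t+Bv_t)\,dt+(dS_t,dM_t),\\
dS_t&=\sqrt\varepsilon\,\sigma\,dW_t+\varepsilon\int_\Gamma\gamma(\lambda)\,\widetilde N(dt,d\lambda),\\
dM_t&=z_t\,dW_t+\int_\Gamma r_t(\lambda)\,\widetilde N(dt,d\lambda),\\
x_0&=x^0,\qquad y_T=Gx_T+a+\zeta ,
\end{aligned}\right.
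\end{equation}
where $N$ has intensity $\varepsilon^{-1}\pi(d\lambda)dt$. The cost and the value are
\begin{gather*}
\Theta=\Psi(y_0)+\int_0^Tf(X_t,v_t)\,dt+\Phi(x_T)+\chi(\zeta),\\
J^\varepsilon(\theta)=\inf_{v,\zeta}\ \frac\varepsilon\theta\log\E\, e^{\theta\Theta/\varepsilon},\qquad\theta>0 .
\end{gather*}
The usual terminal condition, $\zeta=0$, is included.

Under the hypotheses of Section 2, our main result (Theorem \ref{main}) is that
\[
\lim_{\varepsilon\to0}J^\varepsilon(\theta)=D(\theta):=\sup_{(p,q)}\Big\{R(p,q)+\E\int_0^T\Lambda_\theta(p_t)\,\one_{\{q_t=0\}}\,dt\Big\}
\]
for $\theta<\theta^*:=\sup\{\theta:D(\theta)<\infty\}$. Moreover, for every $\varepsilon$, the value is finite below $\theta^*$ and infinite above it. Here $p$ and $q$ are adjoint to $x$ and $y$, $R$ is the risk-neutral dual functional in the sense of Bismut \cite{B}, and $\Lambda_\theta$ is Whittle's premium. The new feature is the indicator. Informally, while the backward equation has a nonzero shadow price $q$, the controller can hedge the whole premium through $(z,r)$. In Section 5 we use the formula to compute a breakdown point exactly, and to show that affine controls can fall short of $\theta^*$ by a factor exponential in the dimension.

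The proof starts from the normalization used in \cite{DTT,KC}, in which the adjoint is divided by the martingale generated by the exponential cost. The volatility of $q$ is then $\varepsilon^{-1/2}$ times the product of $q$ and the worst-case disturbance, so this product must vanish in the limit. The appearance of a likelihood ratio in the multiplier, and the resulting loss of linearity, are known in robust Ramsey planning; see Hansen and Sargent \cite{HS} and Karantounias \cite{K}. We do not know of a limit formula or a breakdown theorem in that literature. We also borrow the use of the backward martingale as a control \cite{Y2}, the entropy method of Dupuis and Ellis \cite{DE}, and a compactness idea of Meyer and Zheng \cite{MZ}.

Section 2 gives the hypotheses and the dual problem. Section 3 derives necessary conditions for an auxiliary problem. Section 4 proves the matching lower bound and the main theorem. Section 5 contains the examples, and Section 6 concludes.

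\section{Problem and settings}

On $(\Omega,\cF,\PP)$, let $(\cF_t)_{t\le T}$ be the augmented filtration of a Brownian motion $W$ and an independent Poisson measure $N$, with compensated measure $\widetilde N$. We write $\E_t=\E[\,\cdot\,|\cF_t]$ and take $S_0=0$, $M_0=0$. The data $A,B,G,\sigma,a,x^0$ are deterministic constants. Positive constants $c,C$ may change from line to line.

\begin{definition}
An admissible control is a pair $(v,\zeta)$, where $v$ is progressive, takes values in $U$ and satisfies $\E\int_0^T|v|^2dt<\infty$, and $\zeta\in L^2(\cF_T;\R^m)$.
\end{definition}

The final payment costs $\chi(\zeta)=L|\zeta|^s$, with $L\in(0,\infty]$. The value $L=\infty$ means that $\zeta=0$ is imposed. Throughout we assume $\mathbf H_1$, $\mathbf H_2$, and one of $\mathbf H_3$, $\mathbf H_4$.

\medskip\noindent
$\mathbf H_1$: $U$ is a nonempty closed convex subset of a Euclidean space. The functions $f,\Phi,\Psi$ are finite, convex and nonnegative on the whole space. For some $c>0$, $\int_\Gamma(e^{c|\gamma|^2}-1)\,d\pi<\infty$.

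\smallskip\noindent
$\mathbf H_2$: Write $O_t=(-G,I)e^{A(T-t)}=(\Delta'_t,\Delta_t)$, where $\Delta_t$ is $m\times m$. Then $\Delta_t$ is invertible for every $t\in[0,T]$.

\smallskip\noindent
$\mathbf H_3$ (Lipschitz case): $U$ is compact, $f,\Phi,\Psi$ are Lipschitz, and $s=1$.

\smallskip\noindent
$\mathbf H_4$ (quadratic case): $\gamma=0$, the functions $f,\Phi,\Psi$ have Lipschitz gradients, $f\ge c(|y|^2+|v|^2)-C$, and $s=2$.

\medskip
Hypothesis $\mathbf H_2$ is the standard solvability condition for linear FBSDEs; compare \cite{Y1}. It involves no smallness of $T$ or of the coupling.

\begin{lemma}\label{wp}
For each admissible control, \eqref{sys} has a unique square-integrable solution. It is linear in $(x^0,a,S,v,\zeta)$, and
\[
\sup_t|X_t|\le C\Big(|x^0|+|a|+\sup_t|S_t|+\sup_t\E_t\Big[|\zeta|+\int_0^T|v_u|\,du\Big]\Big).
\]
\end{lemma}

\begin{proof}
A solution satisfies $d(OX)=OBv\,dt+\Delta'dS+\Delta\,dM$. Hence
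\[
\Delta_ty_t=\E_t\Big[a+\zeta-\int_t^TO_uBv_u\,du\Big]-\Delta'_tx_t .
\]
Substitution gives a linear forward equation for $x$, and Gronwall's lemma gives uniqueness and the bound. Conversely, define $X$ in this way and define $M$ by the first line of \eqref{sys}. Then $\int(\Delta'dS+\Delta\,dM)$ is a square-integrable martingale, and hence so is $M$. Martingale representation provides $(z,r)$.
\end{proof}

\begin{definition}
A scenario is a c\`adl\`ag adapted process $P=(p,q)\in\R^n\times\R^m$ on any filtered probability space satisfying the usual conditions, together with a progressive $\xi$, such that $\E\int_0^T|\xi|^2dt<\infty$ and
\[
Y_t=P_t+\int_0^t(A^\top P_u+\xi_u)\,du
\]
is a square-integrable martingale. The initial value $P_0$ may be random.
\end{definition}

Equivalently, $P_T$ and $\xi$ are square integrable and
\begin{equation}\label{rep}
P_t=\E_t\Big[e^{A^\top(T-t)}P_T+\int_t^Te^{A^\top(u-t)}\xi_u\,du\Big].
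\end{equation}
Stars denote convex conjugates, with
\[
f^*(\xi,\upsilon)=\sup\{\xi\cdot X+\upsilon\cdot v-f(X,v):X\in\R^{n+m},\ v\in U\}
\]
and $\chi^*=0$ if $L=\infty$. All four conjugates are bounded below, and are nonpositive at $0$. Put
\begin{align*}
R(P)&=\E\Big[p_0\cdot x^0-q_T\cdot a-\int_0^Tf^*(\xi,-B^\top P)\,dt\\
&\qquad\qquad-\Phi^*(p_T+G^\top q_T)-\chi^*(q_T)\Big]-\Psi^*(-\E q_0),\\
\Lambda_\theta(p)&=\frac\theta2|\sigma^\top p|^2+\frac1\theta\int_\Gamma\big(e^{\theta p\cdot\gamma}-1-\theta p\cdot\gamma\big)\,d\pi,\\
\cG^\delta_\theta(P)&=\E\int_0^T\Lambda_\theta(p_t)\one_{\{|q_t|\le\delta\}}\,dt,\\
\cE(P)&=1+\E\Big[\sup_t|P_t|^2+\int_0^T|\xi|^2dt\Big].
\end{align*}
The dual value is
\[
D(\theta)=\sup\{R(P)+\cG^0_\theta(P):P\text{ a scenario},\ R(P)>-\infty\}.
\]
It does not depend on $\varepsilon$, and $P=0$ shows that $D\ge0$. Since $\Lambda_\theta(p)=\Lambda_1(\theta p)/\theta$ is nondecreasing in $\theta$ and convex in $1/\theta$, so is $D$. Hence $D$ is continuous on $(0,\theta^*)$, where $\theta^*=\sup\{\theta:D(\theta)<\infty\}$.

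We shall use the following computation repeatedly. Let $(X,v,\zeta)$ be defined on the space of a scenario, with $v\in U$, $X_0$ deterministic, the boundary conditions of \eqref{sys}, and $dX=(AX+Bv)dt+dZ$ for a semimartingale $Z$. Set
\[
\cI_t=P_t\cdot X_t-P_0\cdot X_0+\int_0^t(\xi\cdot X-P\cdot Bv)\,du .
\]
If $\cI_T$ is integrable, It\^o's formula and the Fenchel inequalities for $f,\Phi,\chi,\Psi$ give
\begin{equation}\label{fen}
d\cI=P_-\cdot dZ+X_-\cdot dY+d[P,Z],\qquad \E\Theta\ge R(P)+\E\cI_T .
\end{equation}

\section{Necessary optimality conditions and an auxiliary problem}

We first replace the terminal constraint by a penalty, uniformly in $\varepsilon$.

\begin{lemma}\label{pen}
Let $L=\infty$ and $\theta<\theta'$. There is $L'<\infty$ such that the value $J^\varepsilon_{L'}$ with penalty $L'$ satisfies $\theta J^\varepsilon(\theta)\le\theta'J^\varepsilon_{L'}(\theta')+\varepsilon\log4$ for all $\varepsilon>0$.
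\end{lemma}

\begin{proof}
Write $\theta'=(1+\kappa)^2\theta$. Let $\widetilde\Theta$ be the cost of $(v,\zeta)$ without the term $\chi$, let $\Theta^0$ be the cost of $(v,0)$, and let $\zeta^*=\sup_t\E_t|\zeta|$. By Lemma \ref{wp} the two states differ by at most $C\zeta^*$. Therefore
\[
\Theta^0\le(1+\kappa)\widetilde\Theta+C_\kappa(\zeta^*)^s .
\]
Under $\mathbf H_4$ this uses $|\nabla\phi|^2\le C\phi$, valid for every nonnegative $\phi$ with Lipschitz gradient. Choose $L'$ with $\theta'L'=\theta C_\kappa(1+\kappa)/\kappa$. H\"older's inequality gives
\[
\E e^{\theta\Theta^0/\varepsilon}\le\big(\E e^{\theta'\widetilde\Theta/\varepsilon}\big)^{\frac1{1+\kappa}}\big(\E e^{\theta'L'(\zeta^*)^s/\varepsilon}\big)^{\frac\kappa{1+\kappa}} .
\]
By the Jensen and Doob inequalities, both expectations on the right are at most $4\,\E\exp(\theta'(\widetilde\Theta+L'|\zeta|^s)/\varepsilon)$.
\end{proof}

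In the rest of this section $L<\infty$. For $K\ge1$, replace $f,\Phi,\Psi,\chi$ by their infimal convolutions $f_K,\Phi_K,\Psi_K,\chi_K$ with the function
\[
w\mapsto\sup_{|\xi|\le K}\{\xi\cdot w-|\xi|^2/(2K)\}.
\]
For $f$, convolve in $X$ only. The new costs are convex and nonnegative, and they increase to the old ones. They are differentiable in the convolved variable, with gradients bounded by $K$. Under $\mathbf H_3$ the gradients are bounded uniformly in $K$. Write $\Theta_K$, $J^\varepsilon_K$, $R_K$ for the associated quantities. Then $R_K\le R$ and, uniformly in $K$,
\begin{equation}\label{coer}
\Theta_K\ge c\Big(|\zeta|+\int_0^T|v|^2dt\Big)-C .
\end{equation}

\begin{lemma}\label{trunc}
The value $J^\varepsilon_K(\theta)$ is finite and attained, and $J^\varepsilon_K(\theta)\uparrow J^\varepsilon(\theta)$ as $K\to\infty$.
\end{lemma}

\begin{proof}
For a constant control, $\Theta_K\le C_K(1+\sup|S|)$, which has all exponential moments. The functional $\E e^{\theta\Theta_K/\varepsilon}$ is convex in $(v,\zeta)$. It is lower semicontinuous in $L^2$ by Fatou's lemma, and its sublevel sets are bounded by \eqref{coer}. So it has a minimizer. If $\bar J=\sup_KJ^\varepsilon_K<\infty$, the minimizers have a weak cluster point as $K\to\infty$. Its criterion is at most $\bar J$ for each fixed $K$, and monotone convergence gives $J^\varepsilon\le\bar J$.
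\end{proof}

Fix a minimizer $(v,\zeta)$ with state $X$. Define
\[
V_T=e^{\theta(\Theta_K-J^\varepsilon_K)/\varepsilon},\qquad V_t=\E_tV_T,\qquad d\Q=V_T\,d\PP .
\]
Let $P$ be the bounded scenario on $(\Omega,(\cF_t),\Q)$ given by \eqref{rep} with
\[
\xi=\nabla_Xf_K(X,v),\qquad q_T=\nabla\chi_K(\zeta),\qquad p_T=\nabla\Phi_K(x_T)-G^\top q_T .
\]
Let $b$ be the $y$-component of $A^\top P+\xi$, so that $q$ has drift $-b$ under $\Q$.

\begin{theorem}[Necessary conditions]\label{nec}
Almost everywhere, $v_t$ minimizes $f_K(X_t,\cdot)+P_t\cdot B(\cdot)$ over $U$. Moreover,
\begin{equation}\label{Vq}
V_tq_t=-\nabla\Psi_K(y_0)-\int_0^tV_ub_u\,du ,
\end{equation}
and $\Theta_K$ and $\sup_t|X_t|$ are $\Q$-integrable.
\end{theorem}

\begin{proof}
We may use $(v,\eta)$ as the control, where $\eta=y_0+M_T\in L^2$. The state equation is then solved forward, and the terminal condition defines $\zeta$. Take a bounded $\delta\eta$, and $\delta v=(\bar v-v)\one_F$, where $\bar v\in U$ and $F$ is a progressive set on which $|X|+|v|$ is bounded. The variation $\delta X$ and the difference quotients of $\Theta_K$ are bounded. We may therefore differentiate under the expectation:
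\[
\nabla\Psi_K(y_0)\cdot\E\delta\eta+\E^\Q\Big[P_T\cdot\delta X_T+\int_0^T\big(\xi\cdot\delta X+f'_K(\delta v)\big)dt\Big]\ge0 .
\]
Here $f'_K(\delta v)$ is the one-sided derivative in $v$. For $\delta\eta=0$, integration by parts gives $\E^\Q\int_0^T(f'_K(\delta v)+P\cdot B\delta v)dt\ge0$. Convexity then gives the minimum condition.

For $\delta v=0$, the process $\delta X_t-(0,\E_t\delta\eta)$ is absolutely continuous and starts at $0$. Integrating by parts and using both signs of $\delta\eta$, we get
\begin{align*}
0&=\nabla\Psi_K(y_0)\cdot\E\delta\eta+\E^\Q\Big[q_T\cdot\delta\eta+\int_0^Tb_t\cdot\E_t\delta\eta\,dt\Big]\\
&=\E\Big[\delta\eta\cdot\Big(\nabla\Psi_K(y_0)+V_Tq_T+\int_0^TV_tb_t\,dt\Big)\Big].
\end{align*}
This is \eqref{Vq} at $T$. For other times use $V_tq_t=\E_t[V_Tq_T+\int_t^TVb\,du]$.

Let $\Theta^0$ be the truncated cost of a constant control, and put $w=\theta(\Theta^0-\Theta_K)/\varepsilon$. Convexity and optimality give $\E^\Q e^{\tau w}\ge1$ for $0<\tau\le1$, and $\E^\Q e^w<\infty$. Since $(e^{\tau w}-1)/\tau\downarrow w$ as $\tau\downarrow0$, we obtain $w\in L^1(\Q)$. On $\{\Theta_K\ge2\Theta^0\}$ we have $\Theta_K\le2(\Theta_K-\Theta^0)$. On the complement, $V_T\Theta_K\le2\Theta^0e^{2\theta\Theta^0/\varepsilon}$, which is $\PP$-integrable. Thus $\E^\Q\Theta_K<\infty$, that is, $\Q$ has finite entropy relative to $\PP$.

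By \eqref{coer}, Lemma \ref{wp} and Doob's inequality, $\sup|X|$ has a finite exponential moment under $\PP$. The entropy inequality now gives $\E^\Q\sup|X|<\infty$.
\end{proof}

\subsection{The exponentially tilted measure}

Identity \eqref{Vq} forces the change of measure to be small wherever $q$ is not small.

\begin{lemma}\label{almost}
For every $\delta>0$, the above scenario satisfies
\[
J^\varepsilon_K(\theta)\le R(P)+\cG^\delta_\theta(P)+C\sqrt\varepsilon\,\big(\cE(P)^{1/2}+\cE(P)/\delta\big).
\]
The constant $C$ does not depend on $K,\delta,\varepsilon$, where we take $\varepsilon\le1$ under $\mathbf H_3$.
\end{lemma}

\begin{proof}
Write $dV=V_-\big(\varepsilon^{-1/2}w\cdot dW+\int_\Gamma(\nu-1)\,d\widetilde N\big)$ with $\nu>0$, and set
\begin{align*}
\beta&=\sigma w+\int\gamma(\nu-1)\,d\pi,&
\ell&=\tfrac12|w|^2+\int(\nu\log\nu-\nu+1)\,d\pi,\\
\Sigma&=|\sigma|^2+\int|\gamma|^2\nu\,d\pi,&
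\mathcal K&=|w|^2+\int\frac{(\nu-1)^2}\nu\,d\pi .
\end{align*}
We use Girsanov's theorem and the entropy formula; see \cite{Le}. Under $\Q$, the measure $N$ has intensity $\varepsilon^{-1}\nu\pi$, the process $S$ has drift $\beta$, and
\[
I:=\varepsilon\,\E^\Q\log V_T=\E^\Q\int_0^T\ell\,dt<\infty .
\]
The Young and Cauchy--Schwarz inequalities, with $\mathbf H_1$, give
\begin{equation}\label{young}
p\cdot\beta-\ell/\theta\le\Lambda_\theta(p),\qquad|\beta|+\Sigma\le C(1+\ell),\qquad|\beta|^2\le\Sigma\,\mathcal K .
\end{equation}

Since $f_K$ is differentiable in $X$, its subdifferential is the product of its partial subdifferentials. So, by Theorem \ref{nec}, all four Fenchel inequalities behind \eqref{fen} are equalities for the truncated costs. Hence
\[
J^\varepsilon_K=\E^\Q\Theta_K-I/\theta=R_K(P)+\E^\Q\cI_T-I/\theta .
\]
By \eqref{Vq} and It\^o's formula, $V(q\cdot M+\int b\cdot M\,dt)$ is a $\PP$-local martingale. Therefore $\int q_-\cdot dM+[q,M]=q\cdot M-\int M_-\cdot dq$ is a $\Q$-local martingale. By \eqref{fen}, so is $\cI-\int p\cdot\beta\,dt-[p,S]$.

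The expected total variation of $[p,S]$ is at most $C(\varepsilon\,\cE\,\E^\Q\int\Sigma\,dt)^{1/2}$. With Theorem \ref{nec} and \eqref{young}, this shows that the last local martingale has an integrable supremum. Thus
\begin{equation}\label{id}
J^\varepsilon_K\le R(P)+\E^\Q\int_0^T(p\cdot\beta-\ell/\theta)\,dt+C\Big(\varepsilon\,\cE\,\E^\Q\int_0^T\Sigma\,dt\Big)^{1/2}.
\end{equation}

Now $q=(Vq)/V$, and $Vq$ is absolutely continuous. Hence
\[
d[q]=\varepsilon^{-1}|q|^2|w|^2dt+\int_\Gamma|q_-|^2(1/\nu-1)^2\,dN .
\]
Taking expectations gives the key estimate
\[
\E^\Q\int_0^T|q|^2\mathcal K\,dt=\varepsilon\,\E^\Q[q]_T\le C\varepsilon\,\cE .
\]
On $\{|q|\le\delta\}$ we bound the integrand in \eqref{id} by $\Lambda_\theta(p)$. The complement contributes at most
\[
\E^\Q\int_0^T|p|\,|\beta|\one_{\{|q|>\delta\}}dt\le\frac C\delta\Big(\varepsilon\,\cE\,\E^\Q\int_0^T|p|^2\Sigma\,dt\Big)^{1/2}.
\]
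Under $\mathbf H_4$, $\Sigma$ is constant and the proof is complete. Under $\mathbf H_3$, $P$ and $\xi$ are bounded uniformly in $K$ and $\varepsilon$. Use $J^\varepsilon_K\ge0$ and $p\cdot\beta\le\Lambda_{2\theta}(p)+\ell/(2\theta)$ in \eqref{id}. This gives $I\le C+C\sqrt{1+I}$. So $I$ and $\E^\Q\int\Sigma\,dt$ are bounded, and the claim follows.
\end{proof}

\section{Risk-sensitive sufficient conditions and the limit theorem}

Every scenario gives a lower bound for the value, with no error term.

\begin{theorem}\label{low}
For all $\varepsilon,\theta>0$ we have $J^\varepsilon(\theta)\ge D(\theta)$.
\end{theorem}

\begin{proof}
Fix an admissible control. Take a scenario with $R(P)>-\infty$ on a separate space, with expectation $\E'$. Put $\psi=\Lambda_1$ and
\[
h_t=\theta p_t\one_{\{q_t=0,\ |p_t|\le k\}} .
\]
For each outcome of the scenario, $h$ is a bounded deterministic function. Let $\Q^h$ have density process $\exp\big(\varepsilon^{-1}\int_0^th\cdot dS-\varepsilon^{-1}\int_0^t\psi(h)du\big)$ with respect to $\PP$. Let $(\bar X,\bar v,\bar\zeta)$ be the $\Q^h$-mean of $(X,v,\zeta)$, and let $\bar\Theta$ be its cost. Two applications of Jensen's inequality give
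\begin{equation}\label{jen}
\frac\varepsilon\theta\log\E e^{\theta\Theta/\varepsilon}\ge\bar\Theta-\frac1\theta\int_0^T\big(h\cdot\nabla\psi(h)-\psi(h)\big)dt .
\end{equation}

The densities are uniformly bounded in $L^2$, so $\bar X$ and $\int|\bar v|^2dt$ are uniformly bounded. The density at time $t$ involves only $h|_{[0,t]}$, so $(\bar X,\bar v)$ is adapted to the filtration of the scenario. By Girsanov's theorem,
\begin{gather*}
\frac{d\bar X}{dt}=A\bar X+B\bar v+(\nabla\psi(h),\mathfrak m),\\
\mathfrak m=\E^{\Q^h}\Big[\varepsilon^{-1/2}z\sigma^\top h+\varepsilon^{-1}\int r\,(e^{h\cdot\gamma}-1)\,d\pi\Big].
\end{gather*}
If $q_t\ne0$, then $h_t=0$ and $\mathfrak m_t=0$. Hence $q\cdot\mathfrak m=0$. Also $p\cdot\nabla\psi(h)=h\cdot\nabla\psi(h)/\theta$, because $\nabla\psi(0)=0$. So \eqref{fen} gives
\[
\E'\bar\Theta\ge R(P)+\frac1\theta\,\E'\int_0^Th\cdot\nabla\psi(h)\,dt .
\]
The left side of \eqref{jen} is therefore at least $R(P)+\theta^{-1}\E'\int_0^T\psi(h)dt$. Let $k\to\infty$.
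\end{proof}

For the upper bound we must pass from $|q|\le\delta$ to $q=0$. In the Lipschitz case compactness suffices.

\begin{lemma}\label{comp}
Let $P^j$ be scenarios with $P^j,\xi^j$ uniformly bounded, and let $\delta_j\to0$. Then $\limsup_j\{R(P^j)+\cG^{\delta_j}_\theta(P^j)\}\le D(\theta)$.
\end{lemma}

\begin{proof}
Pass to a subsequence realizing the upper limit. The martingales $Y^j$ are uniformly bounded, so
\[
\int_0^{T-h}\E|Y^j_{t+h}-Y^j_t|^2dt\le Ch .
\]
They are thus bounded in mean square in $H^{1/4}(0,T)$, which embeds compactly in $L^2(0,T)$. The $\xi^j$ lie in a weakly compact metrizable subset of $L^2(0,T)$. By the theorems of Prokhorov and Skorokhod, we may assume that almost surely $Y^j\to Y$ in $L^2(0,T)$, $\xi^j\to\xi$ weakly, and $Y^j_T\to Y^*$.

For $t<T$ let $\cF'_t$ be generated by the restrictions of $(Y,\xi)$ to $[0,t]$. Let $\cF'_T$ be the whole $\sigma$-field. For a bounded continuous function $g$ of these restrictions, passage to the limit gives
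\[
\E\Big[g\,\Big(Y^*-\frac1h\int_t^{t+h}Y_u\,du\Big)\Big]=0 .
\]
By Lebesgue differentiation, $Y_t=\E[Y^*|\cF'_t]$ for almost every $t$. After the usual augmentation, $Y$ therefore has a version that is a c\`adl\`ag martingale with $Y_T=Y^*$. With $\xi$, it defines a scenario $P$.

Almost surely $P^j\to P$ in $L^2(0,T)$ and $P^j_T\to P_T$. Also $\E P^j_0=\E Y^j_T\to\E P_0$. The conjugates are lower semicontinuous and bounded below, and $\int f^*dt$ is weakly lower semicontinuous by convexity. Fatou's lemma gives $\limsup R(P^j)\le R(P)$. Along a further subsequence $P^j\to P$ almost everywhere, and then
\[
\limsup_j\Lambda_\theta(p^j)\one_{\{|q^j|\le\delta_j\}}\le\Lambda_\theta(p)\one_{\{q=0\}} .
\]
These functions are uniformly bounded, so Fatou's lemma applies again.
\end{proof}

In the quadratic case $|P|^2$ need not be uniformly integrable, and we use a quantitative construction instead. We sample $P$, round the small values of $q$ to zero, and run the samples on a Poisson clock. The clock lets $q$ rest at zero while keeping its drift.

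\begin{lemma}\label{round}
Assume $\mathbf H_4$ and $L<\infty$, and fix $\theta$. For every $\kappa\in(0,\frac12]$, every $\delta>0$ and every scenario,
\[
(1-\kappa)R(P)+(1-\kappa)^3\cG^\delta_\theta(P)\le D(\theta)+C\kappa\,\cE(P)+C\kappa^{-9}\delta^2 ,
\]
with $C$ independent of $\kappa,\delta,P$.
\end{lemma}

\begin{proof}
Assume $R(P)>-\infty$. Put $\mu=-A^\top P-\xi$ and $g=(\xi,-B^\top P)$ on $[0,T]$. Outside $[0,T]$, extend $\mu$ and $g$ by zero, and extend $P$ and the filtration as constants.

\emph{Step 1: sampling.} Let $h=\kappa^4$ and $t_k=\tau+(k-1)h$ for $k\ge0$. By averaging, we can choose $\tau\in[0,h)$ so that
\begin{equation}\label{riem}
h\sum_{k\ge1,\ t_k\le T}\E\big[\Lambda_\theta(p_{t_k})\one_{\{|q_{t_k}|\le\delta\}}\big]\ge\cG^\delta_\theta(P).
\end{equation}
Set $P^0=P_0$ and $P^k=(p_{t_k},q_{t_k}\one_{\{|q_{t_k}|>\delta\}})$ for $k\ge1$.

Let $\mathsf n$ be an independent Poisson process of rate $1/h$. Use the filtration which, at a time $t<T$ with $\mathsf n_t=k$, contains the past of $\mathsf n$ and $\cF_{t_k}$, and which contains everything at $T$. Define
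\[
P'_t=P^{\mathsf n_t}\quad(t<T),\qquad P'_T=P^k+P_T-\E_{t_k}P_T\quad\text{on }\{\mathsf n_T=k\}.
\]
The final jump has conditional mean zero. On $\{\mathsf n_t=k\}$ the drift of $P'$ is $h^{-1}\E_{t_k}[P^{k+1}-P^k]$. So $P'$ is a scenario, with $P'_0=P_0$. Write $g'=(\xi',-B^\top P')$.

\emph{Step 2: errors.} The expected time that $\mathsf n$ spends at $k$ before $T$ is $o_k=h\,\PP(\mathsf n_T>k)\le h$. If $k_0=\#\{k\ge0:t_k\le T\}$, then $|k_0-T/h|\le2$ and
\begin{equation}\label{occ}
\sum_k\big|o_k-h\one_{\{t_k\le T\}}\big|=h\,\E|\mathsf n_T-k_0|\le C\sqrt h .
\end{equation}
On $\{\mathsf n_t=k\}$ put $\bar g_t=h^{-1}\E_{t_k}\int_{t_k}^{t_{k+1}}g\,du$. If $[t_k,t_{k+1}]\subset[0,T]$, then
\[
|g'_t-\bar g_t|\le C\Big(\delta/h+\E_{t_k}\int_{t_k}^{t_{k+1}}|\mu|\,du\Big).
\]
For the other $k$ the bound is $C(\delta/h+\E_{t_k}\sup|P|)$, and by \eqref{occ} their total expected occupation time is at most $C\sqrt h$. On $\{\mathsf n_T=k\}$ we have $|P'_T-P_T|\le\delta+\E_{t_k}\int_{t_k\wedge T}^T|\mu|du$. Moreover $\E|T-t_{\mathsf n_T}|\le C\sqrt h$. By the independence of $\mathsf n$,
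\begin{equation}\label{err}
\E\int_0^T|g'-\bar g|^2dt+\E|P'_T-P_T|^2\le C\varrho,\qquad\varrho:=\sqrt h\,\cE(P)+\delta^2/h^2 .
\end{equation}
From \eqref{riem} and \eqref{occ}, $\cG^0_\theta(P')\ge\cG^\delta_\theta(P)-C\varrho$. Apply Jensen's inequality to the nonnegative function $f^*+C$, and use $o_k\le h$, $f^*(0)\le0$ and \eqref{occ}. This gives
\[
\E\int_0^Tf^*(\bar g)\,dt\le\E\int_0^Tf^*(g)\,dt+C\sqrt h .
\]

\emph{Step 3: correction.} The conjugates may be infinite at the perturbed points. We correct this by changing $p'$ alone. Solve a linear backward equation to obtain a scenario $(\hat p,0)$ such that $P'+(\hat p,0)$ has two properties. The $x$-component of its $\xi$ equals the corresponding component of $\bar g$, and its value of $p_T+G^\top q_T$ equals that of $P$. By \eqref{err}, $\E\sup|\hat p|^2\le C\varrho$.

Let $P''=(1-\kappa)(P'+(\hat p,0))$. Then $g''=(1-\kappa)\bar g+e$, where $\E\int|e|^2dt\le C\varrho$ and the component of $e$ dual to $x$ is zero. For such vectors, the coercivity in $\mathbf H_4$ gives $f^*(e)\le C(1+|e|^2)$. Hence
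\[
f^*(g'')\le(1-\kappa)f^*(\bar g)+\kappa f^*(e/\kappa)\le(1-\kappa)f^*(\bar g)+C\kappa+C|e|^2/\kappa .
\]
The term $\chi^*(q)=|q|^2/(4L)$ is treated in the same way. The arguments of $\Phi^*$ and $\Psi^*$ are exactly $1-\kappa$ times those for $P$, so convexity and $\Phi^*(0),\Psi^*(0)\le0$ control these terms. The linear terms contribute an error at most $C\sqrt\varrho$. Therefore
\[
R(P'')\ge(1-\kappa)R(P)-C(\kappa+\varrho/\kappa).
\]
Finally $q''$ and $q'$ vanish together, and
\[
|\sigma^\top(p'+\hat p)|^2\ge(1-\kappa)|\sigma^\top p'|^2-|\sigma^\top\hat p|^2/\kappa .
\]
So $\cG^0_\theta(P'')\ge(1-\kappa)^3\cG^\delta_\theta(P)-C\varrho/\kappa$. Add the two bounds and use $\varrho/\kappa=\kappa\,\cE(P)+\kappa^{-9}\delta^2$.
\end{proof}

\begin{theorem}[Limit and breakdown point]\label{main}
Assume $\mathbf H_1$, $\mathbf H_2$, and either $\mathbf H_3$ or $\mathbf H_4$. Let $L\in(0,\infty]$.
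\begin{enumerate}
\item[(i)] If $\theta<\theta^*$, then $J^\varepsilon(\theta)<\infty$ for every $\varepsilon>0$, and
\[
\lim_{\varepsilon\to0}J^\varepsilon(\theta)=\inf_{\varepsilon>0}J^\varepsilon(\theta)=D(\theta).
\]
\item[(ii)] If $\theta>\theta^*$, then $J^\varepsilon(\theta)=\infty$ for every $\varepsilon>0$.
\item[(iii)] Under $\mathbf H_3$, $\theta^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{low} gives (ii) and the lower bound in (i). Under $\mathbf H_3$, a constant $v$ with $\zeta=0$ has a finite criterion for all $\varepsilon,\theta$. This gives (iii) and finiteness in that case. Now fix $\theta<\theta^*$.

\emph{The case $\mathbf H_3$, $L<\infty$.} Given $\varepsilon_j\to0$, use Lemma \ref{trunc} to choose $K_j$ with $J^{\varepsilon_j}_{K_j}\ge J^{\varepsilon_j}-1/j$. Lemmas \ref{almost} and \ref{comp}, with $\delta_j=\varepsilon_j^{1/4}$, give $\limsup J^{\varepsilon_j}(\theta)\le D(\theta)$.

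\emph{The case $\mathbf H_4$, $L<\infty$.} The costs grow at most quadratically. Hence
\[
f^*(\xi,\upsilon)\ge c|\xi|^2-C|\upsilon|-C,\qquad\Phi^*,\chi^*\ge c|\cdot|^2-C .
\]
By \eqref{rep}, $\cE(P)\le C(1+\E|P_T|^2+\E\int|\xi|^2dt)$. So there are constants $C_1,c_1>0$, independent of $\theta$, with $R(P)\le C_1-c_1\cE(P)$ for all scenarios.

Take $\theta<\theta'<\theta^*$. Put $\alpha=\theta/(\theta'(1-\kappa)^2)$, with $\kappa$ so small that $\alpha\le1-\kappa$. Since $\Lambda_\theta$ is now linear in $\theta$, Lemma \ref{round} at $\theta'$ gives
\begin{align*}
R+\cG^\delta_\theta&=\frac\alpha{1-\kappa}\big[(1-\kappa)R+(1-\kappa)^3\cG^\delta_{\theta'}\big]+(1-\alpha)R\\
&\le D(\theta')+C\kappa\,\cE+C\kappa^{-9}\delta^2+(1-\alpha)(C_1-c_1\cE).
\end{align*}
Apply Lemma \ref{almost} with $\delta=\sqrt\varepsilon/\kappa$. Its error term is at most $C\kappa\cE+C\varepsilon/\kappa$. Fix $\kappa$ so small that the total coefficient of $\cE$ is negative. Letting $K\to\infty$, we obtain, for every $\varepsilon>0$,
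\[
J^\varepsilon(\theta)\le D(\theta')+C_1(1-\theta/\theta')+C_{\theta,\theta'}\,\varepsilon .
\]
This proves finiteness. Now let $\varepsilon\to0$, then $\theta'\downarrow\theta$, and use the continuity of $D$.

\emph{The case $L=\infty$.} Take $\theta<\theta'<\theta^*$ and $L'$ from Lemma \ref{pen}. Since $\chi^*\ge0$, the dual value with penalty $L'$ is at most $D$. The cases already proved show that $J^\varepsilon(\theta)$ is finite and that $\limsup_{\varepsilon\to0}\theta J^\varepsilon(\theta)\le\theta'D(\theta')$. Let $\theta'\downarrow\theta$.
\end{proof}

For linear-quadratic data, $\theta^*$ is the best constant in a martingale inequality.

\begin{corollary}\label{lq}
Assume $\mathbf H_1$, $\mathbf H_2$ and $\mathbf H_4$. Let $U$ be the whole space, and let $f,\Phi,\Psi$ be quadratic forms. Then $\theta^*$ is the supremum of those $\theta$ for which every scenario satisfies
\begin{equation}\label{ineq}
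\frac\theta2\,\E\int_0^T|\sigma^\top p_t|^2\one_{\{q_t=0\}}\,dt\le\cN(P),
\end{equation}
where
\[
\cN(P)=\E\Big[\int_0^Tf^*(\xi,-B^\top P)\,dt+\Phi^*(p_T+G^\top q_T)+\chi^*(q_T)\Big].
\]
\end{corollary}

\begin{proof}
The conjugates are nonnegative, even and homogeneous of degree two. Suppose that $P$ violates \eqref{ineq}. Multiply it by a large constant and by an independent fair sign known at time $0$. The linear terms and the term $\Psi^*$ vanish, so $D(\theta)=\infty$.

Suppose instead that \eqref{ineq} holds at some $\theta'>\theta$, and put $\tau=1-\theta/\theta'$. Then $R(P)+\cG^0_\theta(P)\le R(\tau P)/\tau$. Applying \eqref{fen} to a deterministic solution with $Z=0$ shows that $R$ is bounded above. Hence $D(\theta)<\infty$.
\end{proof}

\section{Examples: cash flow and the failure of affine controls}

In this section $W$ is scalar, $n=1$, $\sigma=\varepsilon=1$, $\gamma=0$, and $U$ is the whole space. Call a control \emph{affine} if $v_t$ and $\zeta$ are deterministic terms plus Wiener integrals with deterministic kernels. Time dependence and memory are allowed. By the construction in Lemma \ref{wp}, $X$ is then of the same form and $z$ is deterministic. Let $\theta_{\rm aff}$ be the supremum of the $\theta$ for which some affine control has $\E e^{\theta\Theta}<\infty$.

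We first return to the reserve problem of the introduction:
\begin{gather*}
dx=-\tfrac12x\,dt+dW,\qquad dy=(x+v)\,dt+z\,dW,\qquad y_T=\zeta,\\
\Theta=\frac12\int_0^T(y^2+v^2)\,dt+\frac14\zeta^2 .
\end{gather*}
Here $\Delta_t=1$, and Corollary \ref{lq} applies.

\begin{theorem}
In this model $\theta^*(T)\ge27\sqrt3/32$ for every $T$. Moreover,
\[
\lim_{T\to\infty}\theta^*(T)=\frac{27\sqrt3}{32}\approx1.461,\qquad
\limsup_{T\to\infty}\theta_{\rm aff}(T)\le\frac{9+6\sqrt3}{16}\approx1.212 .
\]
\end{theorem}

\begin{proof}
A scenario has finite $\cN$ exactly when $p$ has drift $p/2-q$ and $p_T=0$. If $\mu$ denotes the drift of $q$, then
\[
p_t=\E_t\int_t^Te^{-(u-t)/2}q_u\,du,\qquad\cN=\E\Big[q_T^2+\frac12\int_0^T(\mu^2+q^2)\,dt\Big].
\]

\emph{The inequality.} Put $b=\frac32p-q$, and define the convex function
\[
F(p,q)=\frac12\max_{\pi/6\le\varphi\le\pi/2}(b\cos\varphi+q\sin\varphi)^2 .
\]
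At the smallest maximizer write $\mathsf c=\cos\varphi$, $\mathsf s=\sin\varphi$, $\rho=b\mathsf c+q\mathsf s$ and $\rho'=q\mathsf c-b\mathsf s$. Then $(F_p,F_q)=(\frac32\rho\mathsf c,\ \rho(\mathsf s-\mathsf c))$ is a subgradient. Minimizing over $\mu$ and expanding gives
\[
2F_p(p/2-q)+2F_q\mu+\mu^2+q^2\ \ge\ \rho\rho'\mathsf c\,(\mathsf s-2\mathsf c)+\rho'^2\mathsf c^2 .
\]
The right side is nonnegative. Indeed, $\rho\rho'=0$ at an interior maximizer, $\mathsf c=0$ at $\pi/2$, and at $\pi/6$ we have $\rho\rho'\le0$ and $\mathsf s<2\mathsf c$. When $q=0$ we have $\varphi=\pi/6$, and the right side equals
\[
2b^2\mathsf s\,\mathsf c^3=\frac{27\sqrt3}{32}\,p^2 .
\]

Extend $P$ as a constant after $T$. Apply the subgradient inequality to $P_t$ and $P_{t+h}$, take expectations, integrate over $t\in[0,T]$, divide by $h$, and let $h\to0$. Since $F\ge0$, this yields
\[
\E\int_0^T\big(F_p(p/2-q)+F_q\mu\big)dt\le\E F(0,q_T)\le\E q_T^2 .
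\]
So \eqref{ineq} holds with $\theta=27\sqrt3/32$.

\emph{Sharpness.} Let $\alpha=\sqrt3-1$ and
\[
g(u)=\frac43\Big(e^{-u/2}-\frac{2\alpha+1}{2\alpha+2}\,e^{-u}\Big).
\]
Then $g-g''=e^{-u/2}$ and $g'(0)=\alpha g(0)$. Consequently
\[
\hat g:=\int_0^\infty e^{-u/2}g\,du=\alpha g(0)^2+\int_0^\infty(g^2+g'^2)\,du=\frac{4(\alpha+2)}{9(\alpha+1)} .
\]
Let $\tau$ be exponential with rate $\alpha$, and take $q_t=e^{\alpha\tau/2}g(t-\tau)\one_{\{t\ge\tau\}}$ in its own filtration. Its drift is $\alpha e^{\alpha t/2}g(0)$ before $\tau$, and $e^{\alpha\tau/2}g'(t-\tau)$ afterwards. Thus $\E(\mu_t^2+q_t^2)\le\alpha\hat g$ for all $t$.

On $\{t<\tau\}$ we have $q_t=0$, and $e^{-\alpha t/2}p_t$ is a function of $T-t$ that tends to $2\alpha\hat g/(1+\alpha)$. This event has probability $e^{-\alpha t}$. By Corollary \ref{lq},
\[
\liminf_{T\to\infty}\frac1{\theta^*(T)}\ge\frac{4\alpha\hat g}{(1+\alpha)^2}=\frac{32}{27\sqrt3}.
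\]

\emph{Affine controls.} For an affine control, $\Xi=(y,v,\zeta/\sqrt2)$ is Gaussian in $L^2\times L^2\times\R$, and $\Theta=\|\Xi\|^2/2$. Let $\mathcal Tw$ be obtained from $\Xi-\E\Xi$ by replacing $dW$ with $w\,dt$. If $\E e^{\theta\Theta}<\infty$, projection on unit vectors gives $\theta\|\mathcal T\|^2\le1$. This bound also holds for complex $w$. The response to $w$ solves
\[
x'=-x/2+w,\qquad y'=x+v+zw,\qquad x_0=y_0=0,\qquad y_T=\zeta .
\]
Take $w=e^{i\omega t}$ with $\omega>0$. Since $z$ is real, $\operatorname{Im}\int_0^T\bar w\,(y'-x-v)\,dt=0$. Integration by parts gives
\[
\frac{T\omega}{\omega^2+1/4}-O(1)\le|\zeta|+\int_0^T(\omega|y|+|v|)\,dt\le\big(2+(1+\omega^2)T\big)^{1/2}\Big(\frac T\theta\Big)^{1/2},
\]
where $O(1)$ depends only on $\omega$. Hence
\[
\limsup_{T\to\infty}\theta_{\rm aff}(T)\le(1+\omega^2)(\omega^2+\tfrac14)^2/\omega^2 .
\]
Choose $\omega^2=(\sqrt3-1)/4$.
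\end{proof}

With more backward components the loss has no universal bound. The next example is fully coupled and has the terminal condition $y_T=0$.

\begin{theorem}
There is an absolute constant $c>0$ with the following property. For every $j\ge1$ there is a problem satisfying the hypotheses of Corollary \ref{lq}, with $n=1$, $m=2j$, $T=2^j$ and $y_T=0$, for which
\[
\theta^*\ge c\,j^{-1/2}\,2^{-j/2},\qquad\theta_{\rm aff}\le2(2j+1)\,2^{-j}.
\]
\end{theorem}

\begin{proof}
Take the direct sum of a zero block and the generators of planar rotations with frequencies $2^{-1},\dots,2^{-j}$. An orthogonal change of basis gives a skew-symmetric $A$ of order $2j+1$ with
\[
\phi(u):=e_1\cdot e^{Au}e_1=\frac23+\frac1{3j}\sum_{l=1}^j\cos(2^{-l}u)\ge\frac13 .
\]
Since $e^{Au}$ is a rotation, the cofactor formula gives $\det\Delta_t=\phi(T-t)$. So $\mathbf H_2$ holds. For $1\le u\le T$, some $2^{-l}u$ lies in $[\frac12,1]$. Therefore
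\begin{equation}\label{sep}
1-\phi(u)^2\ge\frac{1-\cos(1/2)}{3j}\ge\frac1{25j}.
\end{equation}
Take $Bv=(0,v)$ and
\[
\Theta=\frac12x_T^2+\frac12\int_0^T\big(T^{-1}|X|^2+T|v|^2\big)dt .
\]

\emph{Affine controls.} For an affine control, the vector
\[
\Xi=X_T-\int_0^Te^{A(T-t)}Bv_t\,dt=e^{AT}X_0+\int_0^Te^{A(T-t)}(1,z_t)\,dW_t
\]
is Gaussian, and its covariance has trace at least $T$. So some coordinate has variance at least $T/(2j+1)$. Since $|\Xi|^2\le4\Theta$, finiteness of $\E e^{\theta\Theta}$ forces $\theta\le2(2j+1)/T$.

\emph{General controls.} Here
\[
2\cN=\E\Big[p_T^2+T\int_0^T|\xi|^2dt+T^{-1}\int_0^T|q|^2dt\Big].
\]
The constants below are absolute. The process $\Pi_t=e^{-At}P_t$ is a martingale plus a term of total variation $\int_0^T|\xi|dt$, whose second moment is at most $2\cN$. Computing $\E_tp_T$ and using $\phi\ge\frac13$ gives
\[
\tfrac13|p_t|\le|q_t|+\E_t\Big[|p_T|+\int_0^T|\xi|\,du\Big].
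\]
In particular $\E[p_t^2\one_{\{q_t=0\}}]\le C\cN$ for every $t$.

Put $\ell=\sqrt{jT}\le T$. There is $t_0\in[T-\ell,T]$ with $\E|q_{t_0}|^2\le2T\cN/\ell$, and then $\E|P_{t_0}|^2\le CT\cN/\ell$.

Suppose that $q_u=q_t=0$ and $t-u\ge1$. Then $\Pi_u$ and $\Pi_t$ are multiples of unit vectors whose inner product is $\phi(t-u)$. By \eqref{sep},
\[
p_t^2\le25j\,|\Pi_t-\Pi_u|^2 .
\]
Fix $\tau\in[0,1)$. Apply this bound to the successive times in $\{\tau,\tau+1,\dots\}\cap[0,t_0]$ at which $q=0$, and use $p^2\le|\Pi|^2$ at the first one. These are stopping times, so the martingale increments between them are orthogonal. Hence
\[
\sum_{k:\ \tau+k\le t_0}\E\big[p_{\tau+k}^2\one_{\{q_{\tau+k}=0\}}\big]\le Cj\big(\E|P_{t_0}|^2+\cN\big).
\]
Integrate over $\tau$ and add the contribution of $[t_0,T]$:
\[
\E\int_0^Tp_t^2\one_{\{q_t=0\}}\,dt\le C(jT/\ell+\ell)\,\cN=2C\sqrt{jT}\,\cN .
\]
Corollary \ref{lq} gives $\theta^*\ge c\,(jT)^{-1/2}$.
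\end{proof}

\section{Conclusion and remarks}

For linear forward-backward systems with additive noise and the convex costs of Section 2, Theorem \ref{main} identifies the small-noise limit and the breakdown point. Both are governed by the time that the backward adjoint spends at zero. Section 5 shows that there can be a range of risk indices in which the optimal cost is finite while every affine control has infinite cost. In that range, no ansatz that produces an affine control can solve the problem.

The theorem makes no assertion of finiteness at $\theta=\theta^*$. It also does not cover the full model of \cite{KC}, where the coefficients are nonlinear, the control enters the noise, and $(z,r)$ enter the drift and the cost. In particular, it does not cover the portfolio example of that paper. Linearity and convexity are used throughout the duality argument, and identity \eqref{Vq} relies on the absence of $(z,r)$ from the coefficients.

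\end{document}
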